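# Symmetry and the curse of dimensionality in log-concave density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which group symmetries remove the curse of dimensionality from log-concave density estimation. Let $G$ be any compact group of orthogonal maps of $\mathbb R^p$, and let $d$ be the dimension of its orbit space. We show that aligning each observation with a fixed template turns every $G$-invariant log-concave density into a log-concave density on $\mathbb R^d$. For $d\ge2$, this gives a tuning-free estimator with squared Hellinger risk at most $C_dn^{-2/(d+1)}\log n$, whatever $p$ and $G$ are. The exponent is optimal for every group. Conversely, constant accuracy requires at least $c\exp(cd^{1/20})$ observations, with $c$ universal. A family of symmetries therefore permits dimension-free estimation if and only if its orbit spaces have bounded dimension. Finally, the group need not be known: a single estimator adapts to all affine symmetries of the density, at an additional cost of order $p^2\log n/n$.

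## 1 Introduction

Log-concavity allows a density to be estimated without a parametric model or a smoothing parameter, but it offers little protection against dimension. Let $\mathcal F_p$ be the class of upper semi-continuous log-concave densities on $\mathbb R^p$. Write $\rho_p(n)$ for the worst-case squared Hellinger risk over $\mathcal F_p$ of the log-concave maximum likelihood estimator (MLE) based on $n\ge p+1$ observations. Kim and Samworth (2016) and Kur, Dagan and Rakhlin (2019) proved that
$$\rho_1(n)\lesssim n^{-4/5},\qquad \rho_p(n)\lesssim_p n^{-2/(p+1)}\log n\quad(p\ge2),\tag{1}$$
and that no estimator improves these exponents.

Xu and Samworth (2019) proposed symmetry as a remedy. They studied log-concave densities whose super-level sets are dilates of a known convex body, and obtained a risk bound of order $n^{-4/5}$ with no dependence on $p$. When the body is a ball, their assumption is invariance under the orthogonal group $O(p)$. Their argument rests on a scalar sufficient statistic with a log-concave density.

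Data often have other symmetries, such as rotations within blocks, simultaneous rotations of several vectors, or permutations. This raises a general question: which symmetries lift the curse of dimensionality, and by how much?

We answer this question for all compact groups. For a closed subgroup $G$ of $O(p)$, let $\mathcal F_p^G$ be the set of $G$-invariant members of $\mathcal F_p$, and put
$$R_n(G):=\inf_{\tilde f_n}\sup_{f_0\in\mathcal F_p^G}\mathbb E\,d_{\rm H}^2(\tilde f_n,f_0).$$
The relevant quantity is the *cohomogeneity* $d:=p-\max_x\dim(Gx)$, which is the dimension of the orbit space.

In Section 2, we construct, for every $G$, a $d$-dimensional sufficient statistic that preserves log-concavity. In Section 3.1, we deduce that $R_n(G)\le\rho_d(n)$, and show that the resulting exponent is optimal for each group with $d\geq 2$.

Section 3.2 contains the converse, which is the harder result. If $n^*(G)$ is the sample size needed to reach a fixed small risk, then
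$$cd^{1/20}-C\le\log n^*(G)\le Cd\log(ed),$$
with constants that depend on neither $p$ nor $G$. In Section 4, we show that the group can be learned from the data, at a cost that is optimal up to a logarithmic factor.

For smoothness classes on a fixed compact manifold, the dimension of the quotient is known to govern rates of convergence under invariance (Tahmasebi and Jegelka, 2023). The constants there depend on the manifold, whereas uniformity in the ambient dimension is the issue here. Another structural assumption used with log-concavity is that of independent components (Samworth and Yuan, 2012; Kubal, Campbell and Robeva, 2024).

Several of our tools have precedents. The Jacobian in Section 2 is that of Weyl's (1939) tube formula. For the classical matrix ensembles it is the familiar eigenvalue density, whose log-concavity on a chamber is well known. Our prior uses de Haan's (1984) representation of max-stable processes, and is related to Eldan's (2011) Poisson deletion of caps from a ball. The reduction to primitive groups follows the pattern of Green (2020) and Gorodski, Lange, Lytchak and Mendes (2023), and our use of the generalised Fitting subgroup follows Collins (2008).

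**Notation:** We write $d_{\rm H}^2(f,g):=\int(f^{1/2}-g^{1/2})^2$, and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants that may change between appearances. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$; subscripts indicate further dependence of the constant. Nets of orthogonal groups are taken in the operator norm. The symbol $\mathbb F$ denotes $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$. The *classical group* of $\mathbb F^m$ is $SO(m)$, $SU(m)$ or $Sp(m)$ respectively.

## 2 Invariant log-concave densities and alignment

Fix a closed subgroup $G$ of $O(p)$, with Lie algebra $\mathfrak g$ and cohomogeneity $d$. For a unit vector $x_0$, put
$$M:=Gx_0,\qquad T:=\mathfrak gx_0,\qquad E:=T^\perp.$$
By the principal orbit theorem (Bredon, 1972, Chapter IV), there is an open dense set of $x_0$ for which $\dim E=d$ and the stabiliser of $x_0$ fixes $E$ pointwise. Fix such a *template* $x_0$.

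Let $A(x)$ be a point of the orbit $Gx$ closest to $x_0$. This is the Procrustes alignment used in shape analysis. It takes values in the closed convex cone
$$\mathcal C:=\{v:\langle v,x_0\rangle\ge\langle v,y\rangle\text{ for all }y\in M\}\subseteq E.$$
For $v\in E$, define $S_v:T\to T$ by $S_v(\xi x_0):=P_T(\xi v)$ for $\xi\in\mathfrak g$, where $P_T$ is the orthogonal projection onto $T$. Set
$$w(v):=\operatorname{vol}_{p-d}(M)\,\det(S_v)\,\mathbb 1_{\mathcal C}(v).$$
For finite $G$, the volume is the cardinality of $M$ and the determinant is $1$.

**Theorem 1.** *The point $A(x)$ is unique for almost every $x$, the function $w$ is log-concave on $E$, and*
$$\int_{\mathbb R^p}F(A(x))\,dx=\int_EF(v)w(v)\,dv\tag{2}$$
*for every measurable $F\ge0$. In particular, if $X\sim f\in\mathcal F_p^G$, then $A(X)$ has the log-concave density $fw$ on the $d$-dimensional space $E$.*

**Remark:** Let $O(m)$ act by left multiplication on $m\times r$ matrices, where $m\ge r$. Then $d=r(r+1)/2$, and we may identify $A(X)$ with $(X^\top X)^{1/2}$. The choice of statistic matters. The Gram matrix $X^\top X$ carries the same information, but need not have a log-concave density even when $r=1$.

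**Remark:** Theorem 1 combines with homothetic symmetry. Suppose that a log-concave density on a product of $b+1$ spaces depends only on
$$\bigl(A(x^{(0)}),\|x^{(1)}\|_{K_1},\dots,\|x^{(b)}\|_{K_b}\bigr),$$
where the $\|\cdot\|_{K_j}$ are Minkowski functionals of convex bodies. This statistic then has a log-concave density in dimension $d+b$. Indeed, we restrict the density to the product of $\mathcal C$ with $b$ rays, and each ray contributes a non-negative power of its coordinate to the weight.

## 3 Risk bounds when $G$ is known

### 3.1 Worst-case bound

Given $X_1,\dots,X_n\overset{\rm iid}\sim f_0\in\mathcal F_p^G$ with $n\ge d+1$, let $\hat h_n$ be the log-concave MLE on $E$ based on $A(X_1),\dots,A(X_n)$. With the convention $0/0:=0$, define
$$\hat f_n(x):=\frac{\hat h_n(A(x))}{w(A(x))}.$$

**Theorem 2.** *For every $p$ and every closed subgroup $G$ of $O(p)$ with cohomogeneity $d$,*
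$$\sup_{f_0\in\mathcal F_p^G}\mathbb E\,d_{\rm H}^2(\hat f_n,f_0)\le\rho_d(n).$$
*If $d\ge2$, then*
$$n^{-2/(d+1)}\lesssim_G R_n(G)\lesssim_d n^{-2/(d+1)}\log n.$$

**Remark:** The lower constant must depend on $G$. The cyclic group of $N$ rotations of the plane has $d=2$. By Lemma 11 below, however, the limit superior of its minimax risk as $N\to\infty$ is $O(n^{-4/5})$.

### 3.2 A lower bound that is uniform over groups

Because of this dependence, Theorem 2 leaves open the possibility that some groups with very large $d$ allow accurate estimation from small samples. Our next result rules this out. For a small universal constant $c_0>0$, specified below, let
$$n^*(G):=\min\{n\ge1:R_n(G)<c_0\},\qquad\lambda(G):=\log n^*(G).$$

**Theorem 3.** *For every $p$ and every closed subgroup $G$ of $O(p)$ with cohomogeneity $d$,*
$$cd^{1/20}-C\le\lambda(G)\le Cd\log(ed).$$

**Corollary 4.** *Let $G_p$ be a closed subgroup of $O(p)$ with cohomogeneity $d_p$, for each $p\ge3$.*

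*(i) We have $\sup_pR_n(G_p)\to0$ as $n\to\infty$ if and only if $\sup_pd_p<\infty$.*

*(ii) There are sample sizes $n_p\le\exp\{(\log p)^{O(1)}\}$ with $R_{n_p}(G_p)\to0$ if and only if $d_p\le(\log p)^{O(1)}$.*

*(iii) If $G_p$ is finite, then $n^*(G_p)\ge c\exp(cp^{1/20})$, however large its order.*

**Remark:** We have not optimised the exponent $1/20$, and Theorem 3 determines $\lambda(G)$ only up to a power. The lower bound uses the classification of finite simple groups.

The proof has three ingredients. The first is a general criterion for hardness.

Let $(\Theta,\pi)$ be a probability space. Let $k_\theta:\mathbb R^p\to(0,\infty)$, for $\theta\in\Theta$, be a jointly measurable family of $G$-invariant log-convex functions, and let $\beta\ge1$. Suppose that $\bar k:=\int k_\theta\,d\pi(\theta)$ is finite and that $\bar k^{-1/\beta}$ is proportional to a density $\bar f$. Define
$$\kappa_x(\theta):=\frac{k_\theta(x)}{\bar k(x)},\qquad b(x,x'):=\int(\kappa_x\kappa_{x'})^{1/2}d\pi,\qquad\omega:=\mathbb E\,b(X,X'),$$
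where $X,X'\overset{\rm iid}\sim\bar f$.

**Proposition 5.** *There exists $c_\beta>0$, depending only on $\beta$, such that $R_n(G)\ge2^{-10}\beta^{-2}$ whenever $n^2\omega\le c_\beta$.*

The second ingredient describes the groups to which we must apply this criterion.

**Definition:** A *spectrum of length $\ell$* on a Euclidean space $V$ is a map $\sigma=(\sigma_1,\dots,\sigma_\ell)$, with $\sigma_1\ge\dots\ge\sigma_\ell\ge\sigma_{\ell+1}:=0$, such that:

- each $\sigma_1+\dots+\sigma_j$ is a norm, and $\sigma_1(x)\le|x|\le2\ell\sigma_1(x)$;
- the image of Lebesgue measure under $\sigma$ has a density that is a polynomial, with non-negative coefficients, in the gaps $s_j:=\sigma_j-\sigma_{j+1}$.

We need two families of examples. First, given an orthogonal decomposition into $\ell$ subspaces of dimensions $m_i\ge1$, the sorted norms of the components form a spectrum. The density is proportional to $\sum_\tau\prod_i\sigma_{\tau(i)}^{m_i-1}$, where the sum is over permutations.

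Second, the singular values form a spectrum on each of the following spaces:

- the rectangular matrices over $\mathbb F$;
- the Hermitian matrices over $\mathbb F$;
- the real or complex skew-symmetric matrices, where each pair of singular values is listed once and an unpaired zero is omitted;
- the complex symmetric matrices and the quaternionic skew-Hermitian matrices.

The partial sums are multiples of Ky Fan norms. By Weyl's integration formula (Helgason, 1984, Chapter I, §5), the density is a positive combination of products of non-negative integer powers of $\sigma_i$ and of $\sigma_i\pm\sigma_j$ with $i<j$. Each such factor is a non-negative combination of gaps.

Call a closed group $H$ of orthogonal maps of $W$ *primitive* if it permutes the members of no orthogonal decomposition of $W$ into two or more non-zero subspaces.

**Proposition 6.** *There are universal constants $\epsilon_0\in(0,1)$ and $q_0$ with the following property. If $H$ is primitive on $W$ and $q:=\dim W\ge q_0$, then one of the following holds.*

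*(a) $H$ has an $\epsilon_0$-net of cardinality at most $(8\epsilon_0)^{-q}$.*

*(b) $W$ has codimension at most $C\log q$ in a space with a spectrum of length at least $cq^{1/2}$, and the restriction of this spectrum to $W$ is $H$-invariant.*

*(c) $W=\mathbb F^{m\times r}$ with $m\ge cq^{1/2}$, the classical group of $\mathbb F^m$ acting on the left is a normal subgroup of $H$, and $H$ preserves singular values.*

We now fix $c_0:=2^{-10}\epsilon_0^4$. The third ingredient applies Proposition 5 to these cases.

**Proposition 7.** *Let $H$ be a closed group of orthogonal maps of $W$, and let $q:=\dim W$.*

*(i) If $H$ has an $\epsilon_0$-net of cardinality at most $(8\epsilon_0)^{-q}$, then $\lambda(H)\ge cq-C$.*

*(ii) Suppose that $W$ has codimension $r\ge0$ in a space $V$ with a spectrum of length $\ell$, whose restriction to $W$ is $H$-invariant. Then*
$$\lambda(H)\ge c\ell^{1/5}-C-Cr\log(2\ell\dim V).$$

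## 4 Risk bounds when $G$ is unknown

For $f\in\mathcal F_p$, the affine maps that preserve $f$ form a compact group. This group becomes a subgroup of $O(p)$ when $f$ is put in isotropic position. Let $d(f)$ denote its cohomogeneity.

**Theorem 8.** *For $n\ge3(p+1)$, there is an estimator $\tilde f_n$ such that, for every $f_0\in\mathcal F_p$,*
$$\mathbb E\,d_{\rm H}^2(\tilde f_n,f_0)\lesssim\rho_{d(f_0)}(\lfloor n/3\rfloor)+\frac{p^2\log n}{n}.$$
*Moreover, let $2\le d\le p$ and $\Delta:=\min\{1,\,n^{-2/(d+1)}+p^2/n\}$. The minimax risk over $\{f\in\mathcal F_p:d(f)\le d\}$ lies between $c_d\Delta$ and $C_d\Delta\log n$, where $c_d,C_d>0$ depend only on $d$.*

**Remark:** The estimator is given neither the group, its position, nor $d$. It searches over exponentially many candidates, and we do not claim that it is computationally efficient.

## Appendix A Proofs of the main results

### A.1 Proof from Section 2

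**Proof of Theorem 1.** If $\xi x_0=0$, then $\xi$ lies in the Lie algebra of the stabiliser, so $\xi v=0$ for $v\in E$. Thus $S_v$ is well defined, and it is linear in $v$. For $\xi,\eta\in\mathfrak g$,
$$\langle S_v(\xi x_0),\eta x_0\rangle=-\langle v,\xi\eta x_0\rangle.$$
This is symmetric in $\xi$ and $\eta$, because $[\xi,\eta]x_0\in T$.

If $v\in\mathcal C$, then $t\mapsto\langle v,e^{t\xi}x_0\rangle$ is maximised at zero. Hence $\langle v,\xi^2x_0\rangle\le0$, and $S_v$ is positive semi-definite. The determinant is log-concave on positive semi-definite operators, so $w$ is log-concave.

Define $\Psi:M\times E\to\mathbb R^p$ by $\Psi(gx_0,v):=gv$. This map is well defined and smooth, because the stabiliser fixes $E$. The preimages of $x$ in $M\times\mathcal C$ correspond exactly to the maximisers of $\langle x,\cdot\rangle$ on $M$. A maximiser always exists. It is unique wherever the support function of $M$ is differentiable, and hence almost everywhere. The second coordinate of the preimage is then $A(x)$.

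The derivative of $\Psi$ at $(x_0,v)$ is $(\xi x_0,u)\mapsto\xi v+u$. It is block triangular with respect to $T\oplus E$, with determinant $\det S_v$. By equivariance, the Jacobian is the same at each $(gx_0,v)$. The area formula now gives (2). The last assertion follows because $f=f\circ A$. ∎

### A.2 Proofs from Section 3

**Proof of Theorem 2.** The density $\hat h_n$ is supported on the convex hull of the $A(X_i)$, which almost surely lies in the convex set $\{w>0\}$. By (2), $\hat f_n$ is a density and
$$d_{\rm H}^2(\hat f_n,f_0)=d_{\rm H}^2(\hat h_n,f_0w).$$
The upper bounds follow from Theorem 1 and (1).

For the lower bound, note that $S_{x_0}$ is the identity and that $|A(x)-x_0|=\operatorname{dist}(x,M)$. By the tubular neighbourhood theorem, there is $\tau>0$ such that $A$ is smooth on $\{\operatorname{dist}(\cdot,M)<2\tau\}$ and $w\asymp_G1$ on $\{v\in E:|v-x_0|\le\tau\}$.

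For small $r>0$, choose $J\asymp_Gr^{-(d-1)}$ unit vectors $a_i\in E$ that are $3r$-separated and within $\tau/2$ of $x_0$. Let $\psi\ge0$ be smooth and supported in the unit ball of $E$, with $\psi(0)>0$. The functions
$$\psi_i(x):=r^2\psi\bigl((A(x)-a_i)/r\bigr)$$
are smooth and $G$-invariant, and have disjoint supports. After multiplying $\psi$ by a small constant depending on $G$, their Hessians have operator norm at most $1$. Therefore
$$K_I:=\Bigl\{x:|x|^2+\sum_{i\in I}\psi_i(x)\le1\Bigr\}$$
is a $G$-invariant convex body for every $I\subseteq\{1,\dots,J\}$.

This body is the unit ball with the disjoint sets $D_i:=\{1-\psi_i(x)<|x|^2\le1\}$, $i\in I$, removed. Since $|A(x)|=|x|$, (2) gives $\operatorname{vol}(D_i)\asymp_Gr^{d+1}$. Take $r$ to be a small multiple of $n^{-1/(d+1)}$. Lemma 9 then gives $R_n(G)\gtrsim_Gr^2$. ∎

**Proof of Proposition 5.** Let $(\theta_i,t_i)$ be the points of a Poisson process on $\Theta\times(0,\infty)$ with intensity $\pi\otimes dt$. Put
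$$\zeta(x):=\inf_i\frac{t_i}{\kappa_x(\theta_i)},\qquad\eta(x):=\min\{1,\zeta(x)\}^{1/\beta},\qquad Z:=\int\eta\bar f.$$
Each $\zeta(x)$ is standard exponential, since $\int\kappa_x\,d\pi=1$. Thus $0<Z\le1$ almost surely. The random density $f:=\eta\bar f/Z$ satisfies
$$f^\beta\propto\min\Bigl\{\frac1{\bar k},\ \inf_i\frac{t_i}{k_{\theta_i}}\Bigr\}.$$
By Hölder's inequality, $\bar k$ is log-convex. The right-hand side is therefore an infimum of continuous, invariant, log-concave functions, so $f\in\mathcal F_p^G$. We bound the Bayes risk under this prior.

*A coupling.* Let $Y_0,Y_1,\ldots\overset{\rm iid}\sim\bar f$, independently of the process, and condition on $Y_0,\dots,Y_N$. Partition $\Theta$ into sets $\Theta_0,\dots,\Theta_N$ such that $\kappa_{Y_j}$ is the largest of the $N+1$ functions on $\Theta_j$. Then
$$\delta_j:=\int_{\Theta\setminus\Theta_j}\kappa_{Y_j}\,d\pi\le\sum_{i\ne j}b(Y_i,Y_j).$$
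Split the infimum defining $\zeta(Y_j)$ according to whether $\theta_i\in\Theta_j$. This writes $\zeta(Y_j)$ as the minimum of independent exponential variables with rates $1-\delta_j$ and $\delta_j$. The first variables are independent over $j$. Replace each second variable by a fresh independent copy, and call the resulting minimum $\zeta_j^*$.

The $\zeta_j^*$ are independent standard exponential variables, independent of the $Y_j$. Each differs from $\zeta(Y_j)$ with conditional probability at most $2\delta_j$. Hence
$$\mathbb P\bigl(\zeta_j^*\ne\zeta(Y_j)\text{ for some }j\le N\bigr)\le2N(N+1)\omega.\tag{3}$$
Write $z:=\mathbb EZ$. Since $\mathbb EZ^2=\mathbb E\{\eta(Y_0)\eta(Y_1)\}$, the case $N=1$ gives $\operatorname{Var}Z\le4\omega$.

*The Bayes risk.* Accept each $Y_j$, $j\ge1$, with probability $\eta(Y_j)$, using independent uniform variables. Given $f$, the first $n$ accepted points form a sample from $f$. Let $\tilde f$ be any density estimator computed from them.

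Take $N:=100n$, and define $\eta_j^*$ from $\zeta_j^*$ in the same way as $\eta$ from $\zeta$. Let $\tilde f^*$ be the estimator obtained when $Y_1,\dots,Y_N$ are accepted using the $\eta_j^*$ and the same uniform variables. If fewer than $n$ points are accepted, set $\tilde f^*:=\bar f$. Since $\mathbb E\eta_j^*>1/2$, Chebyshev's inequality shows that this happens with probability at most $1/50$.

The pair $(\tilde f^*,Y_0)$ is independent of $\eta_0^*$. Each of the events $\{\eta_0^*=1\}$ and $\{\eta_0^*\le2^{-1/\beta}\}$ has probability greater than $1/3$. With $\gamma:=(1-2^{-1/\beta})/2\ge1/(4\beta)$, it follows that
$$\mathbb P\bigl(|z\tilde f^*(Y_0)/\bar f(Y_0)-\eta_0^*|\ge\gamma\bigr)\ge1/3.$$
Since $Z\le1$, we also have $\|\tilde f-f\|_1\ge\|z\tilde f-\eta\bar f\|_1-|Z-z|$. Combining these facts with (3),
$$\mathbb E\|\tilde f-f\|_1\ge\gamma\Bigl\{\frac13-\frac1{50}-2N(N+1)\omega\Bigr\}-2\omega^{1/2}\ge\frac\gamma4,$$
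provided that $n^2\omega\le c_\beta$. The result follows from the inequality $d_{\rm H}^2(\tilde f,f)\ge\|\tilde f-f\|_1^2/4$. ∎

By the choice of $c_0$, any construction for a group $H$ with $\beta\in\{1,\epsilon_0^{-2}\}$ therefore yields
$$\lambda(H)\ge\tfrac12\log(1/\omega)-C.\tag{4}$$

**Proof of Proposition 6.** We use three published facts.

- **(F1)** The generalised Fitting subgroup of a finite group contains its own centraliser. It is the product of the Fitting subgroup and the components (the subnormal quasisimple subgroups), and these commute pairwise (Aschbacher, 2000, §31).
- **(F2)** Let a finite quasisimple group $L$ have a faithful irreducible complex representation of degree $u$. If $L/Z(L)$ is not alternating, the classification and the degree bounds of Landazuri and Seitz (1974) give $\log|L/Z(L)|\lesssim\log^2u$. Hence $\log|\operatorname{Aut}L|\lesssim\log^4u$. If $L/Z(L)=A_m$ with $m$ large, then $|\operatorname{Aut}L|\le m!$. In that case, either $u\ge cm^2$, or $L=A_m$ acts on the vectors in $\mathbb C^m$ with zero sum (Schur, 1911; Rasala, 1977).
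- **(F3)** For a compact simple Lie group of large rank $\ell$, a non-trivial irreducible complex representation of degree less than $c\ell^3$ is of one of two kinds. It is *standard* if it is the defining representation of a classical group, or its dual. It is *quadratic* if it is a non-trivial constituent of the tensor product of two standard ones. This follows from Weyl's dimension formula; see also the tables of Lübeck (2001).

Throughout, $q$ is large. The group $H$ permutes the isotypic components of any normal subgroup. By primitivity, $W$ is therefore isotypic as a real module for every normal subgroup of $H$.

*Step 1: normal subgroups.* Let $H^0$ be the identity component of $H$, and let $S:=[H^0,H^0]$ be its semisimple part. Let $B$ be a maximal abelian normal subgroup of $H$ containing the central torus of $H^0$.

Since $W$ is $B$-isotypic, either $B\subseteq\{\pm I\}$, or $B$ acts by scalars for a complex structure on $W$. Thus $B$ is finite cyclic or a circle, and its centraliser $H_1$ has index at most two in $H$.

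Let $D$ be the centraliser of $S$ in $H_1$, so that $D/B$ is finite. If $B$ is finite, put $\Phi:=D$. Otherwise, let $\Phi$ consist of the elements of $D$ with complex determinant one. In both cases, $\Phi$ is finite and normal in $H$, and $D=\Phi B$. By the maximality of $B$, every abelian characteristic subgroup of $\Phi$ lies in the central cyclic group $Z:=\Phi\cap B$.

It follows that the Fitting subgroup $F$ of $\Phi$ has centre $Z$. Its nilpotency class is at most two, since otherwise the penultimate non-trivial term of its lower central series would be abelian and non-central. An irreducible constituent of $W\otimes\mathbb C$ under $F$ is faithful on $Z$, so its character vanishes outside $Z$. Hence $|F/Z|\le q^2$.

The group $F/Z$ is generated by at most $2\log_2q$ elements. Each of its automorphisms has at most $|\operatorname{Hom}(F/Z,Z)|\le q^2$ lifts to $F$ that fix $Z$ pointwise. So $F$ has at most $\exp(C\log^2q)$ automorphisms that fix $Z$ pointwise.

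Let $L_1,\dots,L_t$ be the simple factors of $S$ together with the components of $\Phi$. They commute, and $H$ permutes them. Under their product, $W\otimes\mathbb C$ is a sum of copies of one irreducible module $U_1\otimes\dots\otimes U_t$ and its conjugate. Each $L_i$ is faithful on $U_i$, so the degrees $u_i:=\dim U_i$ satisfy
$$u_i\ge2,\qquad\prod_iu_i\le q,\qquad t\le\log_2q.\tag{5}$$

By (F1), an element of $H_1$ that centralises $F$ and all the $L_i$ belongs to $B$. A compact simple Lie group has at most six outer automorphisms. Considering the action of $H_1$ by conjugation, we obtain
$$\log[H:SB]\le C\log^2q+\sum_{L_i\text{ finite}}\log|\operatorname{Aut}L_i|.\tag{6}$$

*Step 2: the case $[H:SB]>e^q$.* By (F2), each summand in (6) is $O(q^{1/2}\log q)$, unless $L_i=A_m$ and $u_i=m-1>q^{1/2}$. By (5), there is at most one such exceptional factor. In the present case it must exist and satisfy $m\log m\ge q/2$. Being unique, it is normal in $H$.

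We may therefore identify $W$ with the real $m\times r$ matrices with zero column sums, where $r=q/(m-1)\lesssim\log q$. Since $\operatorname{Aut}A_m=S_m$, Schur's lemma shows that every element of $H$ is a row permutation composed with right multiplication by an element of $O(r)$. So $H$ preserves the sorted row norms. These form a spectrum of length $m$ on $\mathbb R^{m\times r}$, in which $W$ has codimension $r$. Thus (b) holds.

*Step 3: covering numbers.* From now on, suppose that $[H:SB]\le e^q$. The exponential map is $1$-Lipschitz on skew-symmetric operators. So if every element of a Lie factor $L_i$ is the exponential of an element of its Lie algebra with operator norm at most $K\geq 1$, then $L_i$ has an $\epsilon$-net of size $(3K/\epsilon)^{\dim L_i}$, for each $\epsilon\in(0,1)$.

For a standard or quadratic factor we may take $K=4\pi$. In general we may take $K=\pi q^2$. Indeed, every element is conjugate to some $\exp(\mathrm i\sum_j\alpha_jh_j)$ with $|\alpha_j|\le\pi$, where the $h_j$ are the simple coroots. There are at most $q$ of these, and their eigenvalues have modulus less than $q$.

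Call a Lie factor *large* if its dimension exceeds $q^{3/4}$. By (F3), a large factor is either standard with $u_i\ge q^{3/8}$, or quadratic with $u_i\ge cq^{3/4}$. By (5), the large factors consist either of at most two standard factors, or of one quadratic factor. Let $S'$ be their product, which is normal in $H$.

For fixed $\epsilon$, the other Lie factors and $B$ contribute only $O(q^{3/4}\log^2q)$ to the logarithm of the covering number. Thus, for $q\ge q_0(\epsilon)$, the group $H$ has an $\epsilon$-net of size at most
$$e^{2q}(C/\epsilon)^{\dim S'}.$$
Choose $\epsilon_0$ so that $e^2(C/\epsilon_0)^{0.9}\le1/(8\epsilon_0)$. Then (a) holds whenever $\dim S'\le0.9q$.

*Step 4: the case $\dim S'>0.9q$.* Suppose first that a large factor of greatest dimension is standard and normal in $H$. It is the classical group of some $\mathbb F^m$, with $m\ge cq^{1/2}$, and $W=\mathbb F^{m\times r}$. Its automorphisms are induced by unitary matrices over $\mathbb F$ and, when $\mathbb F=\mathbb C$, by entrywise conjugation. The orthogonal maps that commute with it are right multiplications by unitary matrices. All these maps preserve singular values, so (c) holds.

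Otherwise, $S'$ is either a quadratic factor or a product of two standard factors interchanged by $H$. Then $W$ is a multiple of one of the following irreducible real modules of $m\times m$ matrices:

- all matrices over $\mathbb F$, in the case of two factors;
- the traceless Hermitian matrices over $\mathbb F$;
- the real or complex skew-symmetric matrices;
- the complex symmetric or quaternionic skew-Hermitian matrices.

Each has real dimension $(1+O(1/m))\dim S'$. As $\dim S'>0.9q$, the multiplicity is one and $m\asymp q^{1/2}$.

The automorphisms of $S'$ that preserve the isomorphism class of this module are induced by unitary changes of basis, complex conjugation and conjugate transposition. By Schur's lemma, each element of $H$ differs from a composition of these maps by a scalar of modulus one. So $H$ preserves singular values. This gives (b), with codimension one in the traceless cases and zero in the others. ∎

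**Proof of Proposition 7.** (i) Write $\epsilon:=\epsilon_0$. Take $\beta:=\epsilon^{-2}$, $\pi:=N(0,\beta I)$ on $W$, and
$$k_\theta(x):=\int_He^{\langle h\theta,x\rangle}\,dh,$$
where $dh$ is Haar probability measure. Then $\bar k(x)=e^{\beta|x|^2/2}$, so $\bar f$ is standard Gaussian. Under $\kappa_x\pi$, the vector $\theta/\beta$ has the law $Q_x$ of $hx+\epsilon\xi$, where $h$ is uniform on $H$ and $\xi$ is an independent standard Gaussian vector.

Let $D_x$ be the $2\epsilon q^{1/2}$-neighbourhood of the orbit $Hx$. By the Cauchy–Schwarz inequality,
$$b(x,x')\le Q_x(D_x^c)^{1/2}+Q_{x'}(D_x)^{1/2}.$$
Here $Q_x(D_x^c)\le\mathbb P(|\xi|>2q^{1/2})\le e^{-q/2}$.

If $|x|\le2q^{1/2}$, then $D_x$ is covered by at most $(8\epsilon)^{-q}$ balls of radius $4\epsilon q^{1/2}$. The measure $\mathbb EQ_{X'}=N(0,(1+\epsilon^2)I)$ has density at most $(2\pi)^{-q/2}$, so it gives each ball mass at most $(4e^{1/2}\epsilon)^q\le(7\epsilon)^q$. Hence
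$$\omega\le e^{-q/2}+e^{-q/4}+(7/8)^{q/2},$$
and (4) applies.

(ii) We may assume that $\ell$ is large. We first construct the family $k_\theta$ on $V$, and then restrict it to $W$.

*A family of norms.* Put $m:=\lceil\ell^{4/5}\rceil$ and $J:=\lfloor\ell/m\rfloor$, so that $J\asymp\ell^{1/5}$. Let $\psi(t):=\frac14t^2(1-t)^2\mathbb 1_{[0,1]}(t)$. For $\theta\in[-1,1]^J$, define
$$\Lambda_\theta(t):=t-\frac{t^2}{4\ell}+\frac{m^2}{\ell}\sum_{i=1}^J\theta_i\,\psi\Bigl(\frac tm-i+1\Bigr),\qquad0\le t\le\ell.$$
The function $\psi$ is continuously differentiable, and $|\psi''|\le1/2$ almost everywhere. So $\Lambda_\theta$ is concave, with $\Lambda_\theta(0)=0$, $\Lambda_\theta(\ell)=3\ell/4$ and $\Lambda_\theta'(\ell)=1/2$. Its increments are thus decreasing and at least $1/2$. Consequently
$$N_\theta:=\sum_j\Lambda_\theta(j)s_j=\sum_j\{\Lambda_\theta(j)-\Lambda_\theta(j-1)\}\sigma_j$$
is a norm, and $|x|/(4\ell)\le N_\theta(x)\le\ell|x|$. We can write $N_\theta=N_0+\langle\theta,u\rangle$, where
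$$u_i:=\frac{m^2}{\ell}\sum_j\psi\Bigl(\frac jm-i+1\Bigr)s_j.$$

For $y\in\mathbb R^J$, take $\beta:=1$, $\pi$ uniform on $\{-1,1\}^J$, and $k_\theta(x):=\exp\{N_\theta(x)-\langle\theta,y\rangle\}$. The corresponding density is
$$\bar f_y\propto e^{-N_0}\prod_{i=1}^J\operatorname{sech}(u_i-y_i).$$
Write $\omega(y)$ for the corresponding value of $\omega$.

*Averaging over $y$.* Let $X$ have density proportional to $e^{-N_0}$. Independently, let $\xi_1,\dots,\xi_J$ be independent with density proportional to $\operatorname{sech}$, and put $Y:=u(X)-\xi$. Then $\bar f_y$ is the conditional density of $X$ given $Y=y$. With $\phi_{\pm1}(t):=\{e^{\pm t}/(2\cosh t)\}^{1/2}$, we have
$$\mathbb E\,\omega(Y)=\sum_{\theta\in\{-1,1\}^J}\mathbb E\Bigl[\Bigl\{\mathbb E\Bigl(\prod_i\phi_{\theta_i}(\xi_i)\Bigm|Y\Bigr)\Bigr\}^2\Bigr].\tag{7}$$

Expand the polynomial in the definition of a spectrum into monomials. This shows that the law of $(s_j(X))_j$ is a mixture of products of gamma distributions, with positive integer shapes and rates $\Lambda_0(j)\le\ell$. Each such gamma distribution has the exponential distribution of rate $\ell$ as a convolution factor. This follows from the identity of Laplace transforms
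$$\frac a{a+s}=\frac\ell{\ell+s}\Bigl\{\frac a\ell+\Bigl(1-\frac a\ell\Bigr)\frac a{a+s}\Bigr\},\qquad0<a\le\ell.$$
We may therefore represent the law of $u(X)$ as that of $U+U'$, where $U'$ is independent of $U$ and
$$U_i:=\frac{m^2}{\ell^2}\sum_j\psi\Bigl(\frac jm-i+1\Bigr)e_j$$
for independent standard exponential variables $e_j$. The $U_i$ are independent, identically distributed and log-concave, with variance of order $m^5/\ell^4\asymp1$.

Conditioning on $U'$ as well as $Y$ can only increase the second moments in (7), and it makes the sum factorise. Since $\phi_1^2+\phi_{-1}^2=1$, we obtain
$$\mathbb E\,\omega(Y)\le\bigl[1-\mathbb E\operatorname{Var}\{\phi_1(\xi_1)\mid U_1-\xi_1\}\bigr]^J.$$
A log-concave density on $\mathbb R$ with mean zero and variance one is at least $2^{-8}$ on $[-1/9,1/9]$ (Lovász and Vempala, 2007, Theorem 5.14). So the joint density of $(\xi_1,U_1-\xi_1)$ is at least $c$ on some square $[0,c]\times[a,a+c]$. As $\phi_1$ is strictly increasing, the expected conditional variance is bounded below by a positive universal constant. Thus $\mathbb E\,\omega(Y)\le e^{-cJ}$.

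Also $\mathbb E|X|\le4\ell\,\mathbb EN_0(X)=4\ell\dim V$. By Markov's inequality, we can fix $y$ such that
$$\omega(y)\le3e^{-cJ},\qquad\int|x|\bar f_y(x)\,dx\le12\ell\dim V.\tag{8}$$

*Restriction to $W$.* The restrictions of the $k_\theta$ to $W$ are log-convex and $H$-invariant. Let $\omega_W$ be their value of $\omega$. If $r=0$, the result follows from (4) and (8), so suppose that $r\ge1$.

Let $\alpha$ be the mass that $\bar f_y$ gives to the slab $\{x:\operatorname{dist}(x,W)\le1/\ell\}$. Each $\log k_\theta$ is $\ell$-Lipschitz. Hence so is $\log\bar f_y$, and so is $\log b$ in each argument. Projecting the slab onto $W$ therefore gives $\omega(y)\gtrsim\alpha^2\omega_W$.

The marginal density of $\bar f_y$ on $W^\perp$ is even and log-concave, so it is maximal at zero. Its logarithm is $\ell$-Lipschitz. By (8), it gives mass at least $1/2$ to the centred ball of radius $24\ell\dim V$. Comparing volumes,
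$$\alpha\ge(2e)^{-1}(24\ell^2\dim V)^{-r}.$$
Thus $\omega_W\lesssim e^{-cJ}(24\ell^2\dim V)^{2r}$, and (4) completes the proof. ∎

**Proof of Theorem 3 and Corollary 4.** The sample complexity bound of Carpenter, Diakonikolas, Sidiropoulos and Stewart (2018) for the log-concave MLE implies that, for $\epsilon\in(0,1)$,
$$\rho_d(n)\le\epsilon\quad\text{whenever }n\ge(2d/\epsilon)^{Cd}.\tag{9}$$
Together with Theorem 2, this gives the upper bound.

For the lower bound, put $L:=1+\lambda(G)$. We show that $d\lesssim L^{20}$.

Choose an orthogonal decomposition $\mathbb R^p=W_1\oplus\dots\oplus W_k$ into non-zero blocks permuted by $G$, with $k$ as large as possible. The sorted norms of the components form a $G$-invariant spectrum. By Proposition 7(ii), $k\lesssim L^5$.

Let $H_i$ be the group induced on $W_i$ by its stabiliser in $G$. It is primitive, since otherwise we could refine $W_i$ and transport the refinement by $G$.

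Let $g_1W_i,\dots,g_aW_i$ be the distinct images of $W_i$, with orthogonal projections $P_1,\dots,P_a$. If $f$ is an $H_i$-invariant log-concave density on $W_i$, then $\prod_jf(g_j^{-1}P_jx)$, multiplied by a standard Gaussian density on the other blocks, belongs to $\mathcal F_p^G$. A sample of size $n$ from this density can be generated from $kn$ observations from $f$. Taking a marginal does not increase Hellinger distance, so $R_{kn}(H_i)\le R_n(G)$. Hence
$$\lambda(H_i)\le\lambda(G)+\log k\lesssim L.$$

Apply Propositions 6 and 7 to a block of dimension $q\ge q_0$. Case (a) gives $q\lesssim L$, and case (b) gives $q\lesssim L^{10}$. Case (c) gives $\min(m,r)\lesssim L^5$, where $m\ge cq^{1/2}$. So, for a universal constant $C_1$, each block is of one of two types:

1. it has dimension at most $C_1L^{10}$;
2. it is as in Proposition 6(c), with $r\le C_1L^5$.

Choose $Q\asymp L^{10}$ greater than $8$, $4C_1L^{10}$ and $kC_1L^5$. Call a block *tall* if it is of type 2 with $m>Q$. The sum $W_0$ of the blocks that are not tall has dimension at most $CkL^{15}\lesssim L^{20}$.

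The identity component $G^0$ preserves each block and maps onto $H_i^0$. So the classical group of a tall block is the image of a simple factor of $G^0$. Let $S_1,\dots,S_s$ be the distinct factors that arise in this way. None of them has a non-trivial real representation of dimension at most $Q$. They therefore act trivially on blocks of type 1.

On a block of type 2, a non-trivial image of $S_j$ either is the classical group of that block or commutes with it. The second possibility would give a non-trivial representation of $S_j$ on $\mathbb F^r$, whose real dimension is less than $Q$. So the first possibility holds, and the block is tall. Under $S_1\cdots S_s$, we conclude that
$$\mathbb R^p=W_0\oplus\bigoplus_{j=1}^s\mathbb F_j^{m_j\times r_j},\qquad\sum_jr_j<Q<\min_jm_j,$$
where $S_j$ acts by left multiplication on the $j$th summand and trivially elsewhere.

Since $r_j<m_j$, two matrices in the $j$th summand with the same Gram matrix lie in the same $S_j$-orbit. Passing to a subgroup cannot decrease cohomogeneity, so
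$$d\le\dim W_0+2\sum_jr_j^2\lesssim L^{20}.$$
This proves Theorem 3.

In Corollary 4, the sufficiency statements follow from Theorem 2 and (9), with $\epsilon=1/\log p$ for part (ii). The necessity statements follow from Theorem 3. So does part (iii), because a finite group has cohomogeneity $p$. ∎

### A.3 Proof from Section 4

**Proof of Theorem 8.** For the upper bound we may assume that $n\ge Cp^2$, since $d_{\rm H}^2\le2$. Split the data into three parts, each of size at least $\lfloor n/3\rfloor$.

Standardise the data using the sample mean and covariance of the first part. Isotropic log-concave distributions have bounded fourth moments in every direction. By Chebyshev's inequality, with probability at least $1-Cp^2/n$, the standardised distribution has mean $\mu$ and covariance $\Sigma$ satisfying
$$|\mu|\le1,\qquad I/2\preceq\Sigma\preceq2I.\tag{10}$$
Condition on a first part for which this holds, and continue to write $f_0$ for the standardised density.

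Let $\mathcal G_d$ be the family of affine groups
$$\{x\mapsto\mu+\Sigma^{1/2}g\Sigma^{-1/2}(x-\mu):g\in G\},$$
where $(\mu,\Sigma)$ satisfies (10) and $G\subseteq O(p)$ is closed and connected with cohomogeneity $d$. Passing to the identity component does not change cohomogeneity, so $f_0$ is invariant under a member of $\mathcal G_{d(f_0)}$.

By Lemma 10, we can choose an $n^{-5}$-net of each of $\mathcal G_1,\dots,\mathcal G_p$, with $N\le\exp(Cp^2\log n)$ groups in total. For each of these groups, compute the estimator of Theorem 2 from the second part of the data, in coordinates in which the group is orthogonal.

Apply Lemma 11 in coordinates in which $f_0$ is isotropic. By (10), this changes distances by at most a constant factor. It follows that $f_0$ is within $L^1$ distance $Cn^{-2}$ of a log-concave density that is invariant under some group in the net of $\mathcal G_{d(f_0)}$. Samples from the two densities can be coupled to agree with probability at least $1-C/n$. The estimator for this group therefore has risk at most $2\rho_{d(f_0)}(\lfloor n/3\rfloor)+C/n$ under $f_0$.

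Given densities $f_1,\dots,f_N$ and $m$ independent observations from $f_0$, there is a selection rule whose squared Hellinger risk is at most
$$C\Bigl\{\min_jd_{\rm H}^2(f_j,f_0)+\frac{\log(2N)}m\Bigr\}$$
(Birgé, 2006). Applying this rule to the third part of the data proves the first assertion. With (1), it also gives the minimax upper bound.

For the lower bound, every non-degenerate Gaussian density has $d(f)=1$. The minimax total variation risk for Gaussian densities is at least $c\min(1,p/n^{1/2})$ (Devroye, Mehrabian and Reddad, 2020). This gives the term $\min(1,p^2/n)$.

For the other term, let $m:=p-d+1$ and write $x=(y,z)\in\mathbb R^m\times\mathbb R^{d-1}$. The action of $O(m)$ on $y$ has cohomogeneity $d$. Take $J\asymp_dr^{-(d-1)}$ points $z_i$ that are $3r$-separated and have norm at most $1/2$. Let $\psi\geq0$ be a fixed, sufficiently small, non-zero smooth function supported in the unit ball of $\mathbb R^{d-1}$. Then each
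$$g_I(z):=|z|^2/4+\sum_{i\in I}r^2\psi\bigl((z-z_i)/r\bigr)$$
is convex and takes values in $[0,1/2]$ on the unit ball.

The bodies $K_I:=\{|z|\le1,\ |y|\le1-g_I(z)/m\}$ are convex and $O(m)$-invariant. The fibre over $z$ has volume proportional to $(1-g_I(z)/m)^m$. On $[0,1/2]$, the function $t\mapsto(1-t/m)^m$ and the modulus of its derivative both lie in $[1/2,1]$. Each perturbation therefore removes a fraction $\asymp_dr^{d+1}$ of the volume, uniformly in $m$. Lemma 9, with $r$ a small multiple of $n^{-1/(d+1)}$, completes the proof. ∎

## Appendix B Auxiliary lemmas

The first lemma is a form of Assouad's argument.

**Lemma 9.** *Let $D_1,\dots,D_J$ be disjoint measurable subsets of a convex body $K$, with relative volumes $v_i\le1/(4n)$ satisfying $\sum_iv_i\le1/2$. For $I\subseteq\{1,\dots,J\}$, let $f_I$ be the uniform density on $K\setminus\bigcup_{i\in I}D_i$. Then the minimax squared Hellinger risk over the $f_I$, based on $n$ observations, is at least $\sum_iv_i/8$.*

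**Proof.** Rescale so that $K$ has volume one, and let $i\notin I$. On $D_i$ we have $f_I\ge1$ and $f_{I\cup\{i\}}=0$. For any estimate, the contributions of $D_i$ to the two losses thus sum to at least $v_i/2$. The total variation distance between the two sample distributions is at most $2nv_i\le1/2$. So the two expected contributions sum to at least $v_i/4$. Average over $I$ and sum over $i$. ∎

We measure the distance between affine maps $g,g'$ by $\sup_{|x|\le1}|gx-g'x|$, and use the induced Hausdorff distance between groups.

**Lemma 10.** *For $\epsilon\in(0,1/2]$, the family $\mathcal G_d$ contains an $\epsilon$-net of size at most $\exp\{Cp^2\log(p/\epsilon)\}$.*

**Proof.** Write a closed connected subgroup of $O(p)$ as $ST$, where $S$ is semisimple and $T$ is a torus commuting with $S$. Up to orthogonal conjugacy, $S$ is determined by the types of its simple factors and the highest weights of the irreducible constituents of $\mathbb C^p$. There are at most $p$ such weights, each with at most $p$ coordinates in $\{0,\dots,p\}$. So there are at most $\exp\{Cp^2\log(ep)\}$ possibilities for $S$.

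Fix $S$. After conjugation within its centraliser, $T$ lies in a fixed maximal torus of that centraliser. It then lies in a fixed maximal torus $\mathbb R^r/\mathbb Z^r$ of $O(p)$, where $r=\lfloor p/2\rfloor$.

Put $K:=\lceil(p/\epsilon)^4\rceil$, and classify subtori by the set of characters in $\{-K,\dots,K\}^r$ that are trivial on them. As a subtorus is connected, this set is determined by its linear span. There are thus at most $(2K+1)^{r^2}$ classes.

Let $T,T'$ be in the same class, and put $P(x):=\prod_j\cos^{2K}(\pi x_j)$. This trigonometric polynomial has degree $K$ in each variable, non-negative Fourier coefficients, and constant term at least $(2K+1)^{-r}$. For $x\in T'$, integration against Haar probability measures gives
$$\int_TP(x-y)\,dy=\int_{T'}P(x-y)\,dy=\int_{T'}P(y)\,dy\ge(2K+1)^{-r}.$$
Since $P(z)\le\exp\{-K\pi^2\operatorname{dist}^2(z,\mathbb Z^r)\}$, it follows that
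$$\operatorname{dist}^2(x,T)\le\frac{r\log(2K+1)}{\pi^2K}\le\epsilon^2.$$
By symmetry, $ST$ and $ST'$ are within distance $C\epsilon$ of each other.

Finally, the possible conjugating matrices and the parameters $(\mu,\Sigma^{1/2})$ can be covered to accuracy $\epsilon$ by $(C/\epsilon)^{3p^2}$ cells. We have now covered $\mathcal G_d$ by the required number of sets of diameter at most $C\epsilon$. Rescale $\epsilon$, and choose one member of $\mathcal G_d$ from each non-empty set. ∎

**Lemma 11.** *Let $f\in\mathcal F_p^G$ be isotropic. Let $G'$ be a compact group of affine maps, each within distance $\epsilon$ of an element of $G$. Then there is a $G'$-invariant $f'\in\mathcal F_p$ with $\|f-f'\|_1\lesssim p\epsilon^{2/3}$.*

**Proof.** We may assume that $\delta:=18\epsilon^{2/3}$ is at most $c/p$. The function $f_*:=\inf_{g'\in G'}f\circ g'$ is upper semi-continuous, log-concave and $G'$-invariant, and $f_*\le f$.

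Let $|x|\le\epsilon^{-1/3}$ and $g'\in G'$. For a suitable $g\in G$, we can write
$$g'\bigl((1-\delta)x\bigr)=(1-\delta)gx+\delta z,\qquad|z|\le1/9.$$
By Lovász and Vempala (2007, Theorem 5.14), $f(z)\ge e^{-Cp}\|f\|_\infty$. Log-concavity and invariance then give $f_*((1-\delta)x)\ge e^{-Cp\delta}f(x)$. Integrating and using Markov's inequality,
$$\int f_*\ge(1-\delta)^pe^{-Cp\delta}(1-p\epsilon^{2/3})\ge1-Cp\epsilon^{2/3}.$$
The density $f':=f_*/\int f_*$ has the required properties. ∎
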